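# A short proof of the facet conditions for knapsack inequalities from non-minimal covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anand, Jayaswal and Srirangacharyulu determined when the two-partition cover inequality of a non-minimal cover defines a facet of a full-dimensional binary knapsack polytope. We give a short, self-contained proof of their theorem. The binding points determine a homogeneous linear system, and a substitution through one item reduces it to a single unknown. This settles necessity and sufficiency together, without constructing affinely independent points or using graph theory. Under the same assumptions, the method gives necessary and sufficient facet conditions for three-partition cover inequalities. These conditions include all the sufficient conditions of those authors, and an example shows that they identify further facets.

Keywords: `Knapsack polytope, Facets, Non-minimal cover, Partition cover inequalities, Integer programming`

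## 1 Introduction

A binary knapsack set records which selections of weighted items respect a given capacity, and its convex hull is the knapsack polytope (KP). Many integer programs contain capacity constraints, so valid inequalities (VIs) for KP are widely used as cutting planes. The strongest VIs are those that define facets.

The classical facets of KP come from minimal covers (Balas, 1975; Wolsey, 1975; Balas and Zemel, 1978). Anand et al. (2023) instead partition a non-minimal cover into $q$ classes and give coefficient $j$ to class $j$. Their main result, stated in two parts as their Theorems 1 and 2, characterizes the facet-defining two-partition cover inequalities (2PCIs). Their other theorems give sufficient conditions for three-partition cover inequalities (3PCIs). They argue by constructing matrices of binding points.

In complemented variables, these inequalities also occur in the literature on covering problems. Balas and Ng (1989) characterized the facets of the set covering polytope with coefficients in $\{0,1,2\}$, and Sánchez-García et al. (1998) extended that work to coefficients in $\{0,1,2,3\}$. Faenza et al. (2018, Lemma 3) used the complemented 2PCIs to describe the pitch-2 inequalities of the minimum knapsack problem. Bienstock and Zuckerberg (2018) studied validity and approximate separation for general $q$. More recently, Chen and Zhu (2022) showed that facets of KP with a fixed number of distinct coefficients can be recognized in polynomial time.

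In this paper, we reprove the main result of Anand et al. (2023) at full strength, from the definition of a facet. As in their work, KP is full-dimensional and the cover is non-minimal. The proof rests on one observation: if the lightest item of the first class belongs to a binding pair, then the heaviest item of that class forms a binding pair with every other item of the class. These pairs eliminate all unknowns but one from the usual rank test. We then apply the same test to 3PCIs and obtain exact conditions on the weights. All the statements labeled as theorems in Anand et al. (2023) follow. We do not revisit their results on lifting, separation, or partitions with $q\ge4$.

Section 2 contains the statements and proofs. Section 3 compares them with the earlier arguments, and Section 4 concludes.

## 2 Facets based on Non-Minimal Covers

For a vector $v$ and an index set $X$, write $v(X)=\sum_{i\in X}v_i$. Let $N$ be a finite set of items with weights $0<a_i\le b$, and let

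$$KP=\operatorname{Conv}\Big\{y\in\{0,1\}^N:\ \sum_{i\in N}a_iy_i\le b\Big\}.$$

This polytope contains the origin and all unit vectors, so it is full-dimensional. Fix a *cover*, that is, a set $C\subseteq N$ with $a(C)>b$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\lambda$ | the surplus $a(C)-b$ |
| $C'$ | $N\setminus C$ |
| $KP^C$ | the knapsack polytope with item set $C$ and capacity $b$ |
| $\max(S)$, $\min(S)$ | the largest and smallest weights in $S$, with $\max(\emptyset)=0$ |
| $\max_j(S)$, $\min_j(S)$ | the $j$th largest and $j$th smallest weights in $S$, counted with multiplicity |

The cover is *non-minimal* if $\min(C)<\lambda$. Let $C_1,\dots,C_q$ partition $C$, with empty classes allowed, and let $c_j=|C_j|$. Put $w_i=j$ for $i\in C_j$ and $w_i=0$ for $i\in C'$. We study the inequality

$$\sum_{i\in C}w_iy_i\le w(C)-q. \tag{1}$$

Substitute $x_i=1-y_i$ for $i\in C$ and $x_i=y_i$ for $i\in C'$, and identify a binary vector $x$ with its support $X$. Then (1) becomes $w(X)\ge q$, and the knapsack constraint becomes

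$$a(X\cap C)\ge\lambda+a(X\cap C'). \tag{2}$$

Call $X$ *binding* if it satisfies (2) and $w(X)=q$. We first record the standard tests for validity and for facets in this notation.

**Proposition 1.**

*(a) If $a(X)<\lambda$ for every $X\subseteq C$ with $w(X)<q$, then (1) is a VI for $KP$.*

*(b) A VI of the form (1) defines a facet of $KP$ if and only if $u=0$ is the only solution in $\mathbb R^N$ of*

$$u(X)=0\quad\text{for every binding set }X. \tag{3}$$

*The same holds for $KP^C$, with $u\in\mathbb R^C$ and the binding subsets of $C$.*

*Proof.* (a) If $X$ satisfies (2), then $a(X\cap C)\ge\lambda$, so $w(X)=w(X\cap C)\ge q$.

(b) The substitution is an affine bijection, so the VI defines a facet exactly when some $|N|$ binding sets have affinely independent incidence vectors. These vectors lie on the hyperplane $w^{\mathsf T}x=q$, which misses the origin, so affine and linear independence coincide for them. The condition is therefore that (3) has rank $|N|$. For $KP^C$, take $C$ as the item set. □

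The *two-partition* of $C$ consists of $C_1=\{i\in C:a_i<\lambda\}$ and $C_2=C\setminus C_1$. For this partition, (1) is

$$\sum_{i\in C_1}y_i+2\sum_{i\in C_2}y_i\le c_1+2c_2-2. \tag{2PCI}$$

A set $X\subseteq C$ with $w(X)<2$ is empty or consists of one item of $C_1$. Hence (2PCI) is valid by Proposition 1(a). The next two theorems contain Theorems 1 and 2 of Anand et al. (2023).

**Theorem 1.** *For a non-minimal cover $C$, the inequality* (2PCI) *is facet-defining for $KP^C$ if and only if all of the following hold:*

*(a) $c_1\ge3$;*

*(b) $\lambda\le\max(C_1)+\min(C_1)$;*

*(c) $\lambda\le\max_2(C_1)+\max_3(C_1)$.*

*Proof.* Number the items so that $C_1=\{1,\dots,m\}$ and $a_1\ge\dots\ge a_m$. Here $m\ge1$, because $C$ is non-minimal. The system (3) for $KP^C$ is

$$u_k=0\quad(k\in C_2),\qquad\quad u_i+u_j=0\quad(1\le i<j\le m,\ \ a_i+a_j\ge\lambda).$$

If (b) fails, then $u_m$ occurs in no equation, so there is a nonzero solution.

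If (b) holds, then every pair $\{1,j\}$ with $2\le j\le m$ is binding, and the equations of these pairs say precisely that

$$u_2=\dots=u_m=-u_1.$$

The equation of any other binding pair then reads $-2u_1=0$. So zero is the only solution if and only if some binding pair avoids item 1, that is, if and only if $m\ge3$ and $a_2+a_3\ge\lambda$. □

The passage from $KP^C$ to $KP$ does not depend on $q$. Define

$$\mu=\max\{a(X):X\subseteq C,\ w(X)=q\},$$

with $\mu=0$ if there is no such set.

**Theorem 2.** *A VI of the form (1) is facet-defining for $KP$ if and only if it is facet-defining for $KP^C$ and either $C=N$ or $\lambda\le\mu-\max(C')$.*

*In particular, for a non-minimal cover $C$, the inequality* (2PCI) *is facet-defining for $KP$ if and only if it is facet-defining for $KP^C$ and at least one of the following holds:*

*(a) $C=N$;*

*(b) $\lambda\le\max(C_2)-\max(C')$;*

*(c) $\lambda\le\max(C_1)+\max_2(C_1)-\max(C')$.*

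*Proof.* We may assume $C\ne N$. If $\lambda+\max(C')>\mu$, then by (2) a heaviest item of $C'$ lies in no binding set, so (3) has a nonzero solution.

Otherwise, let $X\subseteq C$ attain $\mu$. For each $k\in C'$, both $X$ and $X\cup\{k\}$ are binding, so (3) forces $u_k=0$. What remains of (3) is exactly the system for $KP^C$, because $Z\cap C$ is binding whenever $Z$ is. This proves the first statement.

For (2PCI), the subsets of $C$ with $w(X)=2$ are the single items of $C_2$ and the pairs in $C_1$. Since a facet of $KP^C$ has $c_1\ge3$, we get $\mu=\max\{\max(C_2),\ \max(C_1)+\max_2(C_1)\}$. □

This completes the proof of the main result.

**Example 1.** Let $a=(10,8,7,4,4,2)$, $b=21$, and $C=N\setminus\{5\}$. Then $\lambda=10$, $C_1=\{2,3,4,6\}$, and $C_2=\{1\}$, so (2PCI) is

$$2y_1+y_2+y_3+y_4+y_6\le4.$$

Since $c_1=4$, $8+2\ge10$, and $7+4\ge10$, it defines a facet of $KP^C$. Since $\mu-\max(C')=15-4\ge10$, it also defines a facet of $KP$.

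We now turn to $q=3$. In a *three-partition* of $C$:

- $C_3=\{i\in C:a_i\ge\lambda\}$;
- $C_1$ is any subset of $C\setminus C_3$ in which every two distinct items have total weight less than $\lambda$;
- $C_2=C\setminus(C_1\cup C_3)$.

For such a partition, (1) is

$$\sum_{i\in C_1}y_i+2\sum_{i\in C_2}y_i+3\sum_{i\in C_3}y_i\le c_1+2c_2+3c_3-3. \tag{3PCI}$$

A set $X\subseteq C$ with $w(X)<3$ consists of at most two items of $C_1$, or of one item of $C_2$. Hence (3PCI) is valid by Proposition 1(a).

Again number the items so that $C_1=\{1,\dots,m\}$ and $a_1\ge\dots\ge a_m$. For $m\ge4$ and $2\le i\le m$, let $\sigma_i$ be the total weight of the two heaviest items of $C_1\setminus\{i-1,i\}$. Thus

$$\sigma_2=a_3+a_4,\qquad\sigma_3=a_1+a_4,\qquad\sigma_i=a_1+a_2\quad(i\ge4).$$

For $m\le3$, put $\sigma_i=0$.

**Theorem 3.** *For any three-partition of a non-minimal cover $C$, the inequality* (3PCI) *is facet-defining for $KP^C$ if and only if all of the following hold:*

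*(a) $m\ge3$ and $\lambda\le a_1+a_2+a_3$;*

*(b) $\lambda\le\max(C_1)+a_j$ for every $j\in C_2$;*

*(c) $\lambda\le a_i+\max\{\max(C_2),\sigma_i\}$ for $i=2,\dots,m$.*

*Proof.* The binding subsets of $C$ are the sets of weight at least $\lambda$ of three kinds: single items of $C_3$, pairs with one item in each of $C_1$ and $C_2$, and triples in $C_1$. The single items impose exactly $u=0$ on $C_3$, so only the pairs and triples need to be considered.

*Sufficiency.* Let $u$ solve (3), and let $2\le i\le m$. Since $a_i<\lambda$, condition (c) provides a binding pair or triple that contains $i$ but not $i-1$. It stays binding when $i$ is replaced by $i-1$, so $u_i=u_{i-1}$. Thus $u$ is constant on $C_1$. By (a), the triple $\{1,2,3\}$ is binding, so the constant is zero. By (b), the pair $\{1,j\}$ is binding for every $j\in C_2$, so $u_j=0$ as well.

*Necessity.* If (a) fails, no triple is binding, so $u=1$ on $C_1$ and $u=-1$ on $C_2$ gives a solution. It is nonzero because $C$ is non-minimal. Now assume (a). Each of the other possible failures also gives a nonzero solution.

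- If (b) fails for some $j$, or (c) fails for some $i\ge4$, then that item lies in no binding set, and its unknown is free.
- If (c) fails for $i=2$, then every binding pair or triple contains item 1. Take $u_1=-2$, $u=1$ on the rest of $C_1$, and $u=2$ on $C_2$.
- If (c) fails for $i=3$, then every binding pair contains item 1 or item 2. Every binding triple contains both, because any other triple weighs at most $a_1+a_3+a_4=a_3+\sigma_3$. Take $u_1=u_2=-1$, $u=2$ on the rest of $C_1$, and $u=1$ on $C_2$. □

**Theorem 4.** *For any three-partition of a non-minimal cover $C$, the inequality* (3PCI) *is facet-defining for $KP$ if and only if it is facet-defining for $KP^C$ and at least one of the following holds:*

*(a) $C=N$;*

*(b) $\lambda\le\max(C_3)-\max(C')$;*

*(c) $\lambda\le\max(C_1)+\max(C_2)-\max(C')$;*

*(d) $\lambda\le\max(C_1)+\max_2(C_1)+\max_3(C_1)-\max(C')$.*

*Proof.* Apply Theorem 2. By Theorem 3, a facet of $KP^C$ has $m\ge3$. Hence $\mu$ is the largest of $\max(C_3)$, $a_1+\max(C_2)$, and $a_1+a_2+a_3$. This remains true if $C_2$ or $C_3$ is empty, since the corresponding term is then smaller than the last one. □

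**Remark 1.** The sufficient conditions of Anand et al. (2023) for 3PCIs are special cases of Theorems 3 and 4.

(a) Their Theorem 3.A assumes $C_2=\emptyset$, $m\ge4$, $\lambda\le a_1+a_{m-1}+a_m$, and $\lambda\le a_2+a_3+a_4$. The first bound makes every triple containing item 1 binding, which gives Theorem 3(a), and Theorem 3(c) for $i\ge3$. The second bound gives Theorem 3(c) for $i=2$. Theorem 3(b) is vacuous.

(b) Their Theorem 3.B assumes Theorem 3(a), together with $\lambda\le a_1+\min(C_2)$ and $\lambda\le a_m+\max(C_2)$. These two bounds give Theorem 3(b) and Theorem 3(c), respectively.

(c) Their Theorems 4.A, 4.B, and 4.C are the "if" direction of Theorem 4, split according to which classes are empty.

**Example 1 (Continued).** Take $C=N$, so that $\lambda=14$. The classes $C_1=\{2,4,5,6\}$, $C_2=\{1,3\}$, and $C_3=\emptyset$ give the 3PCI

$$2y_1+y_2+2y_3+y_4+y_5+y_6\le5.$$

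The weights in $C_1$ are $8,4,4,2$. Conditions (a) and (b) of Theorem 3 hold because $8+4+4\ge14$ and $8+7\ge14$. The right-hand sides in condition (c) are $4+10$, $4+10$, and $2+12$, all equal to $\lambda$. Hence the inequality defines a facet of $KP$. Theorem 3.B of Anand et al. (2023) does not detect it, since $\max(C_2)+\min(C_1)=12<\lambda$.

## 3 Comparison with Earlier Proofs

Anand et al. (2023) prove Theorem 1 in five parts. They exclude $c_1=1$, exclude $c_1=2$, prove that (b) is necessary, prove that (c) is necessary, and assemble a block matrix of binding points for sufficiency. The affine independence of its rows is left to the reader. In Section 2, the substitution $u_j=-u_1$ replaces all five parts and that verification. The bound $c_1\ge3$ needs no argument of its own, because it only says that a pair avoiding item 1 exists. Likewise, the alternatives (b) and (c) of Theorem 2 need no separate constructions, because they are the two candidates for $\mu$.

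The closest earlier method is that of Balas and Ng (1989). It applies once the knapsack set is complemented and written as a set covering system. For a minimal inequality, their criterion asks for an odd cycle in every component of an associated graph, together with a condition on the variables with coefficient zero. In our setting the edges of that graph are the binding pairs, so the idea of reading facets from these pairs is theirs. A complete proof along that route must establish their criterion, deal with minimality, and translate the graph conditions into weights. The translation already uses the fact that the heaviest item is adjacent to all the others. The proof of Theorem 1 uses this fact to solve the system directly, so the covering formulation, minimality, components, and odd cycles are not needed.

The general tools of Section 2 are not new. Proposition 1(b) is the textbook rank test (see Wolsey, 2021), and Proposition 1(a) appears in complemented form in Bienstock and Zuckerberg (2018). The first statement of Theorem 2 is a form of Proposition 2 of Chen and Zhu (2022), proved here for completeness. Comparing items by weight to test for facets goes back to Balas (1975) and Wolsey (1975). For 3PCIs, the criterion of Sánchez-García et al. (1998) and the algorithm of Chen and Zhu (2022) already decide whether a given inequality defines a facet. Theorems 3 and 4 give that answer as explicit inequalities in the weights.

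## 4 Conclusions

We gave a short proof of the facet characterization of two-partition cover inequalities, for non-minimal covers of a full-dimensional knapsack polytope. The proof solves the system of binding equations by substitution and obtains both directions at once. The same system yields necessary and sufficient conditions for three-partition cover inequalities.

Proposition 1 and the first statement of Theorem 2 hold for every $q$. To obtain explicit facet conditions for a VI of the form (1) with $q\ge4$, it would therefore be enough to solve (3) on the cover itself. We have not done this here.
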